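\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\RMS}{\mathrm{rms}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Feature Speed Formula by freezing:\\
a simpler proof, and the exact angle in wide ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far the features of a neural network move in one gradient step is governed by the
\emph{feature speed formula} of Chizat and Netrapalli. We prove this formula, in full generality,
without expanding the feature update or manipulating any Jacobian: once the later layers are
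frozen, it equates two expressions for the derivative of the loss. The original proof is already
short, so this saving is modest. A larger one concerns the angle $\theta_v$ that enters the
formula at layer $v$. For ReLU multilayer perceptrons, the estimate
$\cos(\theta_v)=\Theta(v^{-1/2})$ was derived from four coupled moment recursions. We obtain it
from one induction based on Pythagoras' theorem, which gives the exact large width limit of the
angle for arbitrary layerwise learning rates. When all layers contribute equally to the loss
decay, $\cos^2(\theta_v)\to 3v/(2v^2+1)$.
\end{abstract}

\section{Introduction}

Gradient descent (GD) acts on the weights of a neural network (NN), whereas the quantities one
would like to control are its features. \citet[Thm.~2.1]{chizat2024feature} connect the two by an
identity that holds for any sequence of layers and any value of the weights. It gives the speed of
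a feature from three quantities: the loss decay due to the layers up to that feature, the norm of
the backward pass, and the \emph{backward-feature angle} (BFA). From this identity and estimates
of the angle, they derive hyper-parameter (HP) scalings for wide and deep NNs.

In this note, we observe that the identity can be proved without computing the feature velocity.
That velocity is the same whether or not the later layers are trained. If they are not, the whole
loss decay passes through the feature, and the identity follows.

\paragraph{Contributions}
\begin{itemize}
\item In Section~\ref{sec:formula}, we prove the feature speed formula (Thm.~\ref{thm:main}) under
its original assumptions by differentiating a single scalar. Like the original, this proof rests
on the chain rule. What it removes is the matrix computation.
\item In Section~\ref{sec:angle}, we simplify the step that makes the formula quantitative in ReLU
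multilayer perceptrons (MLPs). We give a self-contained proof of
\citep[Prop.~5.1]{chizat2024feature}, with exact constants and without requiring balanced layers
(Prop.~\ref{prop:angle}). Section~\ref{sec:formula} does not depend on this part.
\end{itemize}

\paragraph{Related work}
The statement of Thm.~\ref{thm:main}, and its reduction to the inner product
identity~\eqref{eq:key}, are due to \citet{chizat2024feature}. Theirs is the only earlier proof we
know of. The identity is an instance of the duality between tangents and adjoints in algorithmic
differentiation \citep{griewank2008evaluating}, often called the dot-product test. We read it as
the classical energy dissipation identity of a gradient flow, applied to a subset of the weights.

The growth of feature updates with depth in ReLU MLPs was found by \citet{jelassi2023depth}, using
four coupled recursions and a fourth moment bound of \citet{hanin2018neural}. The angle estimate
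of \citet{chizat2024feature} is deduced from that result. Closely related is the work of
\citet{hayase2021spectrum}, who propagate the spectrum of the single-input tangent kernel through
the layers by free probability, for orthogonal weights and under a freeness assumption. It builds
on the study of Jacobian spectra by \citet{pennington2017resurrecting}. Our induction is an
elementary Gaussian counterpart of such a recursion, at the level of the variance of the spectrum.

Our probabilistic tool is Gaussian conditioning, in the manner of \citet{bolthausen2014iterative}
and \citet{bayati2011dynamics}, which \citet{yang2020tensor} uses for wide NNs. We prove the
special case that we need. The scales of the forward and backward passes are well known
\citep{he2015delving,hanin2018neural}, and we rederive them for completeness.

\paragraph{Notations}
We keep the symbols of \citet{chizat2024feature}. In particular $[a:b]=\{a,\dots,b\}$. The
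Euclidean norm (Frobenius, for matrices) is $\Vert\cdot\Vert$, and
$\Vert x\Vert_\RMS=\Vert x\Vert/\sqrt m$ for $x\in\RR^m$.

\section{The Feature Speed Formula}\label{sec:formula}

A NN with input $f_0\in\RR^{m_0}$ and weights $w_\ell\in\RR^{p_\ell}$ computes
\[
f_\ell=T_\ell(f_{\ell-1},w_\ell)\in\RR^{m_\ell}\quad(\ell\in[1:L]),
\qquad \Ll=\mathrm{loss}(f_L).
\]
As in the original statement, the maps $T_\ell$ and the loss are differentiable at the point under
consideration. Let $\nabla_\ell\Ll$ and $b_\ell$ be the gradients of $\Ll$ with respect to
$w_\ell$ and to $f_\ell$ at that point. A GD step with learning rates (LRs) $\eta_\ell\geq0$ moves
the weights along the line $t\mapsto w_\ell-t\,\eta_\ell\nabla_\ell\Ll$, and a dot denotes the
derivative at $t=0$. We set
\[
c_\ell\coloneqq\eta_\ell\Vert\nabla_\ell\Ll\Vert^2,\qquad C_v\coloneqq c_1+\dots+c_v .
\]

\begin{theorem}[Feature speed formula, \citealp{chizat2024feature}]\label{thm:main}
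Fix $v\in[1:L]$. When $C_v=0$, we have $\dot f_v=0$. When $C_v>0$, the vectors $\dot f_v$ and
$-b_v$ are nonzero, the angle $\theta_v$ between them lies in $[0,\pi/2)$, and
\[
\Vert\dot f_v\Vert=\frac{C_v}{\cos(\theta_v)\,\Vert b_v\Vert}.
\]
\end{theorem}

\begin{proof}
Freeze $w_{v+1},\dots,w_L$. This leaves $\dot f_v$ unchanged, as $f_v$ does not depend on them.
The loss now varies only through $f_v$, so
\begin{equation}\label{eq:key}
b_v^\top\dot f_v=\dot\Ll=\sum_{\ell\leq v}(\nabla_\ell\Ll)^\top\dot w_\ell=-C_v .
\end{equation}
If $C_v>0$, this is the claim, by definition of the cosine. If $C_v=0$, no weight moves, and
neither does $f_v$.
\end{proof}

For comparison, the original proof expands the vector $\dot f_v$ over the Jacobians
$\partial f_v/\partial w_\ell$, multiplies the expansion by $b_v^\top$, and then recombines each
product of Jacobians into a gradient. Freezing makes both the expansion and the recombination
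unnecessary. It also explains the numerator: the partial sum $C_v$ is the \emph{total} loss decay
of the NN whose later layers are frozen.

The equality $b_v^\top\dot f_v=-C_v$ determines the component of $\dot f_v$ along $b_v$. To find
the angle, only the orthogonal component remains to be measured.

\section{Quantifying the backward-feature angle in ReLU MLPs}\label{sec:angle}

\subsection{The large width limit at initialization}

Take a single nonzero input $g_0=x\in\RR^d$, hidden width $m$ and output width $k$. Let $D_\ell$
be the diagonal $0/1$ matrix that selects the positive entries of $f_\ell$. The forward and
backward passes are $f_1=W_1x$, $b_L=\nabla\mathrm{loss}(f_L)$ and, for $\ell\in[1:L-1]$,
\[
g_\ell=D_\ell f_\ell,\qquad f_{\ell+1}=W_{\ell+1}g_\ell,\qquad
z_\ell=W_{\ell+1}^\top b_{\ell+1},\qquad b_\ell=D_\ell z_\ell .
\]
The gradients are $\nabla_\ell\Ll=b_\ell g_{\ell-1}^\top$. We work under the assumptions of
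\citep[Prop.~5.1]{chizat2024feature}:
\begin{itemize}
\item[(H1)] All weights are independent, and the entries of $W_\ell$ have law
$\Nn(0,\sigma_\ell^2)$, with $\sigma_1^2=2/d$, $\sigma_\ell^2=2/m$ for $\ell\in[2:L-1]$, and
$\sigma_L>0$.
\item[(H2)] The output width $k$ stays bounded, or else the loss is linear.
\end{itemize}
We also suppose $b_L\neq0$, since otherwise no angle is defined. Let $\Ff$ be the $\sigma$-field
generated by the two passes, that is, by all the $f_\ell$ and $z_\ell$. The LRs may be any
nonnegative $\Ff$-measurable variables. This covers deterministic LRs and LRs computed from the
gradients.

Limits are taken as $m\to\infty$ with $L$ fixed; the other data may depend on $m$. The symbols
$o(\cdot)$ and $O(\cdot)$ are meant in probability (and in norm, for vectors), and $A\sim B$ means
$A/B=1+o(1)$. We write $A=\Theta(B)$ if, with probability tending to one, $A/B$ lies between two
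positive constants that do not depend on the depth, the layer or the widths.

\begin{proposition}[Exact BFA in wide MLPs]\label{prop:angle}
Assume (H1-2) and let $v\in[1:L-1]$ be a hidden layer. Then
$\Vert f_v\Vert_\RMS^2\sim2\Vert x\Vert_\RMS^2$ and
$\Vert b_v\Vert^2\sim\frac m2\sigma_L^2\Vert b_L\Vert^2$. If $C_v>0$, then
\begin{equation}\label{eq:angle}
\tan^2(\theta_v)=2\sum_{\ell<v}\Big(\frac{C_\ell}{C_v}\Big)^2+o(1).
\end{equation}
In particular, $\cos(\theta_v)=\Theta(v^{-1/2})$ if the contributions are balanced, meaning
$c_\ell=\Theta(c_{\ell'})$ for all $\ell,\ell'$. If they are equal, then
$\cos^2(\theta_v)\to3v/(2v^2+1)$ in probability.
\end{proposition}

The norm estimates are part of the following standard lemma, proved in
Appendix~\ref{app:proofs}. Let $P_\ell$ and $Q_\ell$ be the orthogonal projectors onto
$b_\ell^\perp$ and $g_\ell^\perp$.

\begin{lemma}[The two passes]\label{lem:passes}
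Assume (H1-2) and let $\ell\in[1:L-1]$.
\begin{itemize}
\item[(i)] Given $\Ff$, the matrices $W_2,\dots,W_L$ are independent, and
$P_{\ell+1}W_{\ell+1}Q_\ell$ has the law of $P_{\ell+1}GQ_\ell$, where $G$ has iid
$\Nn(0,\sigma_{\ell+1}^2)$ entries and is independent of $\Ff$.
\item[(ii)] $\tr D_\ell\sim m/2$ and
$\Vert f_\ell\Vert_\RMS^2\sim2\Vert g_\ell\Vert_\RMS^2\sim2\Vert x\Vert_\RMS^2$.
\item[(iii)] $\Vert b_\ell\Vert^2\sim\frac m2\sigma_L^2\Vert b_L\Vert^2$ and
$(I-Q_\ell)b_\ell=o(\Vert b_\ell\Vert)$.
\end{itemize}
\end{lemma}

The mechanism behind Eq.~\eqref{eq:angle} is the following. A ReLU preserves the component of the
velocity along $b_\ell$ and halves the squared norm of the rest. The next matrix then produces an
orthogonal component with twice the squared norm of its input.

\begin{proof}[Proof of Prop.~\ref{prop:angle}]
Multiplying all LRs by a common factor changes neither $\theta_v$ nor the ratios $C_\ell/C_v$, so
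we may assume $C_v=\Vert b_v\Vert$. For $\ell\leq v$, Eq.~\eqref{eq:key} gives
\[
\dot f_\ell=-a_\ell\frac{b_\ell}{\Vert b_\ell\Vert}+r_\ell,
\qquad\text{where}\quad a_\ell\coloneqq\frac{C_\ell}{\Vert b_\ell\Vert},\quad
r_\ell\coloneqq P_\ell\dot f_\ell .
\]
Thus $\tan(\theta_v)=\Vert r_v\Vert$, and $a_\ell=C_\ell/C_v+o(1)=O(1)$ by
Lem.~\ref{lem:passes}(iii). Put $R_\ell\coloneqq\sum_{j<\ell}a_j^2$. We show by induction on
$\ell\leq v$ that, for every $\Ff$-measurable orthogonal projector $\Pi$ of $\RR^m$,
\begin{equation}\label{eq:induction}
\Vert\Pi r_\ell\Vert^2=2R_\ell\,\frac{\tr\Pi}{m}+o(1).
\end{equation}
The case $\ell=v$, $\Pi=I$ is Eq.~\eqref{eq:angle}. Differentiating the forward pass gives
\begin{equation}\label{eq:velocity}
\dot f_1=-\eta_1\Vert x\Vert^2b_1,\qquad \dot g_\ell=D_\ell\dot f_\ell,\qquad
\dot f_{\ell+1}=W_{\ell+1}\dot g_\ell-\eta_{\ell+1}\Vert g_\ell\Vert^2b_{\ell+1}.
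\end{equation}
So $r_1=0$, which settles $\ell=1$. Assume Eq.~\eqref{eq:induction} for some $\ell<v$.

\emph{Through the ReLU.} Since $D_\ell b_\ell=b_\ell$, we have
$\dot g_\ell=-a_\ell b_\ell/\Vert b_\ell\Vert+D_\ell r_\ell$, and these two terms are orthogonal.
By Pythagoras' theorem and Eq.~\eqref{eq:induction} with $\Pi=D_\ell$,
\[
\Vert\dot g_\ell\Vert^2=a_\ell^2+R_\ell+o(1)=R_{\ell+1}+o(1).
\]
Since $D_\ell g_\ell=g_\ell$, we also have $(I-Q_\ell)\dot g_\ell=(I-Q_\ell)\dot f_\ell$. This
vector is $o(1)$, by Lem.~\ref{lem:passes}(iii) and Eq.~\eqref{eq:induction} with the rank one
projector $\Pi=I-Q_\ell$.

\emph{Through the matrix.} On the line spanned by $g_\ell$, the matrix $W_{\ell+1}$ multiplies
norms by $\Vert f_{\ell+1}\Vert/\Vert g_\ell\Vert\sim\sqrt2$. Hence
\[
r_{\ell+1}=P_{\ell+1}W_{\ell+1}\dot g_\ell=P_{\ell+1}W_{\ell+1}Q_\ell\,\dot g_\ell+o(1).
\]
Condition on $\Ff$ and $W_2,\dots,W_\ell$, which determine $\dot g_\ell$ by
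Eq.~\eqref{eq:velocity}. By Lem.~\ref{lem:passes}(i), the main term has the law of
$\rho\,P_{\ell+1}\xi/\sqrt m$, where $\xi$ is a standard Gaussian vector of $\RR^m$ and
$\rho^2=2\Vert Q_\ell\dot g_\ell\Vert^2=2R_{\ell+1}+o(1)$. Now $\xi-P_{\ell+1}\xi=O(1)$, and
$\Vert\Pi\xi\Vert^2$ has mean $\tr\Pi$ and variance at most $2m$. This proves
Eq.~\eqref{eq:induction} for $\ell+1$.

For the last two claims, note that $1+2\sum_{\ell<v}(\ell/v)^2=(2v^2+1)/(3v)$. If all ratios
$c_\ell/c_{\ell'}$ are at most $\kappa$, then $\ell/(\kappa v)\leq C_\ell/C_v\leq1$. Up to $o(1)$,
the quantity $1/\cos^2(\theta_v)=1+\tan^2(\theta_v)$ therefore lies between $2v/(3\kappa^2)$ and
$2v$. If the $c_\ell$ are equal, then $C_\ell/C_v=\ell/v$.
\end{proof}

\subsection{Recovering HP scalings for MLPs}

Together, Thm.~\ref{thm:main} and Prop.~\ref{prop:angle} give a feature speed formula in which no
angle is left: for a hidden layer $v$ with $C_v>0$,
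\begin{equation}\label{eq:explicit}
\Vert\dot f_v\Vert_\RMS^2\sim
\frac{2}{m^2\sigma_L^2\Vert b_L\Vert^2}\Big(C_v^2+2\sum_{\ell<v}C_\ell^2\Big).
\end{equation}
Two known scalings can be read from it.
\begin{itemize}
\item \textbf{Mean-field output scale.} Let $d=m$, $\Vert x\Vert_\RMS=\Vert b_L\Vert=1$,
$\sigma_L=1/m$ and $\eta_\ell=\eta$. Then
$c_\ell=\eta\Vert b_\ell\Vert^2\Vert g_{\ell-1}\Vert^2\sim\eta/2$ for $\ell<L$, so
$\Vert\dot f_v\Vert_\RMS^2\sim\eta^2v(2v^2+1)/6$. This is the cubic law behind the LR
$\eta\propto L^{-3/2}$ of \citet{jelassi2023depth}.
\item \textbf{Loss decay of order one.} Let $c_\ell=\Theta(1/L)$ for all $\ell$. At $v=L-1$, the
bracket in Eq.~\eqref{eq:explicit} is $\Theta(L)$. Hence
$\Vert\dot f_{L-1}\Vert_\RMS=\Theta(1)$ if and only if
$\sigma_L\Vert b_L\Vert=\Theta(\sqrt L/m)$. This is the output scale of the FSC scaling of
\citet[Table~1]{chizat2024feature}.
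\end{itemize}

\section{Conclusion}

The feature speed formula is the dissipation identity of a NN whose later layers are frozen. In a
ReLU MLP, applying it at every layer also leads to the angle, because it supplies the component of
each velocity along the backward pass and the remainder is asymptotically isotropic.

Thm.~\ref{thm:main} carries no restriction beyond the original ones. Prop.~\ref{prop:angle}, like
the estimate it sharpens, concerns one input at initialization, with the width sent to infinity
before the depth. It does not cover depths proportional to the width, which the result in
expectation of \citet{jelassi2023depth} allows. ReLU ResNets would also require a further
argument, since their skip connections correlate $r_\ell$ with $D_\ell$.

\appendix

\section{Proof deferred from the main text}\label{app:proofs}

\begin{proof}[Proof of Lem.~\ref{lem:passes}]
(i) Reveal $f_1,\dots,f_L$ and then $z_{L-1},\dots,z_1$, one vector at a time. When $f_{\ell+1}$
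is revealed, $g_\ell$ is already known, and the new information is the component
$W_{\ell+1}(I-Q_\ell)$. When $z_\ell$ is revealed, $b_{\ell+1}$ is already known, and the new
information is $Q_\ell z_\ell=(W_{\ell+1}Q_\ell)^\top b_{\ell+1}$, or equivalently the component
$(I-P_{\ell+1})W_{\ell+1}Q_\ell$.

Each step thus reveals an orthogonal projection of one matrix, onto a subspace determined by the
earlier steps. Orthogonal components of an isotropic Gaussian are independent. So after each step
the unrevealed components are still independent, centered and isotropic Gaussians on their
respective subspaces, with their original variances. At the end, the unrevealed component of
$W_{\ell+1}$ is $P_{\ell+1}W_{\ell+1}Q_\ell$, which proves (i). We also see that, given the
vectors revealed before $z_\ell$,
\begin{equation}\label{eq:backward-law}
Q_\ell z_\ell\quad\text{has law}\quad
\Nn\big(0,\sigma_{\ell+1}^2\Vert b_{\ell+1}\Vert^2Q_\ell\big).
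\end{equation}

(ii) Given the earlier features, the entries of $f_\ell$ are iid
$\Nn(0,\sigma_\ell^2\Vert g_{\ell-1}\Vert^2)$. By the law of large numbers, $\tr D_\ell\sim m/2$
and $\Vert f_\ell\Vert_\RMS^2\sim2\Vert g_\ell\Vert_\RMS^2\sim
\sigma_\ell^2\Vert g_{\ell-1}\Vert^2=2\Vert g_{\ell-1}\Vert_\RMS^2$. The claim follows by
induction from $g_0=x$. In particular, with probability tending to one, no $g_\ell$ vanishes and
no ReLU is evaluated at its kink.

(iii) We have $b_\ell^\top f_\ell=z_\ell^\top g_\ell=b_{\ell+1}^\top f_{\ell+1}$, so all these
numbers equal $s\coloneqq b_L^\top f_L$. Splitting $z_\ell$ along $g_\ell$ and $g_\ell^\perp$ and
applying $D_\ell$ gives
\begin{equation}\label{eq:backward-split}
b_\ell=\frac{s\,g_\ell}{\Vert g_\ell\Vert^2}+D_\ell Q_\ell z_\ell .
\end{equation}
Here $D_\ell Q_\ell=D_\ell-g_\ell g_\ell^\top/\Vert g_\ell\Vert^2$ is the orthogonal projector
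onto a subspace of $g_\ell^\perp$ of dimension $\tr D_\ell-1$. So the first term of
Eq.~\eqref{eq:backward-split} is $(I-Q_\ell)b_\ell$. By Eq.~\eqref{eq:backward-law} and (ii), the
second term satisfies
\[
\Vert D_\ell Q_\ell z_\ell\Vert^2\sim\tfrac m2\,\sigma_{\ell+1}^2\Vert b_{\ell+1}\Vert^2 .
\]

To bound the first term, note that $f_L/(\sigma_L\Vert g_{L-1}\Vert)$ is a standard Gaussian
vector of $\RR^k$. Under (H2), it follows that
$s=O(\sigma_L\Vert g_{L-1}\Vert\,\Vert b_L\Vert)$. Indeed, if $k$ is bounded this is the
Cauchy--Schwarz inequality. If the loss is linear, then $b_L$ is deterministic and
$s/(\sigma_L\Vert g_{L-1}\Vert\,\Vert b_L\Vert)$ is a standard Gaussian variable. By (ii), we get
$(I-Q_\ell)b_\ell=O(\sigma_L\Vert b_L\Vert)$, and therefore
\[
\Vert b_\ell\Vert^2=(1+o(1))\,\tfrac m2\,\sigma_{\ell+1}^2\Vert b_{\ell+1}\Vert^2
+O\big(\sigma_L^2\Vert b_L\Vert^2\big).
\]
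For $\ell=L-1$ this reads $\Vert b_{L-1}\Vert^2\sim\frac m2\sigma_L^2\Vert b_L\Vert^2$. For
$\ell<L-1$ we have $\frac m2\sigma_{\ell+1}^2=1$, so the same estimate passes from $b_{\ell+1}$ to
$b_\ell$. Finally, $(I-Q_\ell)b_\ell=O(m^{-1/2}\Vert b_\ell\Vert)$.
\end{proof}

\end{document}
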